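# C-Mixup versus Label-Blind Mixing: Sharp Separations in Single Index Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains on convex combinations of examples, and in regression the combined label can be far from the truth. C-Mixup limits this damage by pairing examples with similar labels. Its main guarantee, due to Yao et al., gives one distribution with vanishing noise on which it has smaller mean square error than vanilla mixup and feature-similarity mixup. In this paper, we turn that example into a general quantitative result. With $N$ samples in dimension $p\ge\log^2N$ and noise level $\tau$, C-Mixup has error $O_P(\tau^2+p/N)$ for every increasing bi-Lipschitz link, and this rate is sharp. For broad classes of designs and nonlinear links, its competitors have error bounded away from zero, however their smoothing bandwidth is tuned. In high-dimensional product designs, the same holds for every balanced rule that mixes a constant fraction of the data without using the labels. The separation persists at constant noise and reaches a factor $N/p$ at low noise. We also construct distributions on which C-Mixup beats all balanced label-blind rules, including training without augmentation, by a factor $N/\mathrm{polylog}(N)$.

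## 1 Introduction

Mixup [2] enlarges a training set with points on segments between examples. When the regression function is curved, long segments leave its graph and carry wrong labels. C-Mixup [1] therefore prefers pairs whose labels are close.

The main theoretical support for this choice is Theorem 1 of Yao et al. [1]. It concerns a single index model with measurement error, fitted by least squares followed by kernel smoothing. For a sparse coefficient vector, an increasing strongly convex link and $p=o(N)$, it asserts that *there exist* a feature distribution and a kernel for which C-Mixup has smaller mean square error (MSE) than vanilla mixup and feature-similarity mixup. In the construction, the index concentrates near finitely many points and the noise tends to zero. The theorem gives no rate, and it does not compare C-Mixup with empirical risk minimization (ERM) on the original data. We know of no later strengthening.

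This leaves three questions. Does the advantage hold for ordinary distributions and constant noise? Could a better feature metric remove it? Can C-Mixup do better than not mixing at all?

We answer them as follows. *First*, we bound the error of C-Mixup at finite sample size, without sparsity, convexity or sample splitting (Theorem 1), and show that the rate is sharp. *Second*, we prove constant lower bounds for both competitors and for a general class of rules that ignore the labels (Theorem 2). These bounds hold at every smoothing bandwidth. They cover Gaussian designs and, when the index is bounded, every nonlinear increasing bi-Lipschitz link. *Third*, for the links considered in [1], we give distributions on which C-Mixup also beats ERM, by a polynomial factor (Theorem 3).

## 2 Preliminaries

In this section, we define the pairing rules, the estimator and the model.

**Pairing rules.** Given i.i.d. examples $(x_i,y_i)_{i=1}^N$, a pairing rule returns a row-stochastic matrix $P$. Draw $I$ uniformly, $J$ from row $I$ of $P$, and independently $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, with $\alpha>0$ fixed. For any quantity $a$ attached to the examples, put $\tilde a=\lambda a_I+(1-\lambda)a_J$. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for this randomness, given the sample.

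ERM is $P=\mathrm{Id}$, and vanilla mixup is $P_{ij}=1/N$. C-Mixup and feature-similarity mixup are
$$
(P^{\rm C}_\sigma)_{ij}\propto e^{-(y_i-y_j)^2/2\sigma^2},\qquad (P^{\rm F}_\sigma)_{ij}\propto e^{-\|x_i-x_j\|^2/2\sigma^2},
$$
where $j=i$ is allowed, as in [1].

The *mixing rate* is $\rho(P)=\tilde{\mathbb P}(I\ne J)$. For $\Lambda\ge1$, the matrix $P$ is *$\Lambda$-balanced* if its column sums are at most $\Lambda$. A rule is *label-blind* if it uses only $x_1,\dots,x_N$ and independent randomness. For example, any matching computed from an unsupervised representation is label-blind and 1-balanced.

**Estimator.** Let $\hat\ell$ be an affine function minimizing $\tilde{\mathbb E}(\tilde y-\ell(\tilde x))^2$, and predict
$$
\hat f(x)=\frac{\tilde{\mathbb E}\big[\tilde y\,K\big((\hat\ell(\tilde x)-\hat\ell(x))/h\big)\big]}{\tilde{\mathbb E}\big[K\big((\hat\ell(\tilde x)-\hat\ell(x))/h\big)\big]}.
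$$
This is the two-stage estimator of [1] with two conventions: we include an intercept, and we average exactly over the mixing randomness, as the mixup objective does. The kernel is $K(s)=e^{-s^2/2}$ except in Theorem 3. Let $\mathrm{MSE}(P,h)$ be the mean of $(y-\hat f(x))^2$ over a fresh example, and let $\mathrm{MSE}^*(P)=\inf_{h>0}\mathrm{MSE}(P,h)$.

**Model.** The data follow
$$
y=g(t)+\epsilon,\qquad t=\theta^\top z,\qquad x=z+\xi\in\mathbb R^p .
$$
Write $\|X\|_{\psi_2}=\inf\{s:\mathbb Ee^{X^2/s^2}\le2\}$.

**Assumption 1.**

1. $c_0(s-s')\le g(s)-g(s')\le c_1(s-s')$ for all $s>s'$, where $c_0>0$.
2. $\|t\|_{\psi_2}\le C_0$ and $\mathrm{Var}(t)\ge1/C_0$.
3. There is an invertible affine map $x\mapsto(u,\omega)\in\mathbb R\times\mathbb R^{p-1}$ with $u=t+\zeta$, such that $t,\zeta,\epsilon,\omega$ are independent. The noises $\zeta,\epsilon$ are centered with $\psi_2$-norm at most $\tau\le1$. The vector $\omega$ is centered and isotropic, and its unit marginals have $\psi_2$-norm at most $C_0$.

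The design condition in item 3 holds whenever $\xi\sim N(0,\sigma_\xi^2I)$, $\sigma_\xi>0$, and $z$ is $t$ times a fixed vector plus an independent Gaussian vector. Take $u$ to be the generalized least squares estimate of $t$ and $\omega$ the whitened residual. Then $\mathrm{Var}(\zeta)\le\sigma_\xi^2\|\theta\|^2$. This includes all Gaussian designs and the mixture used in [1].

In a *product design*, the pairs $(z_k,\xi_k)$ are i.i.d. in some orthonormal basis, and $\theta$ is a uniformly chosen basis vector. Here $u=\theta^\top x$, and $\omega$ consists of the other coordinates of $x$, standardized. Probabilities include the choice of $\theta$, which is immaterial for rules invariant under coordinate permutations.

## 3 Theoretical Analysis

In this section, we bound the error of C-Mixup and then compare it with label-blind mixing and with ERM. Put $\bar p=p+\log^2N$.

### 3.1 C-Mixup for Accurate In-Distribution Prediction

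The first result needs no density for the index and no derivatives of the link (proof: Appendix A.1).

**Theorem 1.** *Under Assumption 1, there are $C,h_0>0$, depending only on $c_0,c_1,C_0,\alpha$, with the following property. If $L\ge1$ and*
$$
\tau+\sigma+L\sqrt{\bar p/N}\le h\le h_0,
$$
*then with probability at least $1-2e^{-L^2}-C/N$,*
$$
\mathrm{MSE}(P^{\rm C}_\sigma,h)\le Ch^2,\qquad 1-\rho(P^{\rm C}_\sigma)\le \frac CN\Big(1+\frac{\sqrt{\log N}}{\sigma}\Big).
$$

For $\sigma=\sqrt{\bar p/N}$, almost every draw mixes two distinct examples, and the error is $O_P(\tau^2+\bar p/N)$. The term $\tau^2$ is unavoidable because $\mathrm{MSE}\ge\mathbb E\epsilon^2$. The term $p/N$ is also necessary for this estimator (proof: Appendix A.4).

**Proposition 1.** *Let $z\sim N(0,I_p)$, $\|\theta\|=1$ and $\xi=\epsilon=0$. Fix a non-affine $g$ satisfying Assumption 1. If $p\to\infty$ and $p=o(N)$, then for any choice of $\sigma$, $\mathrm{MSE}^*(P^{\rm C}_\sigma)\ge cp/N$ with probability $1-o(1)$.*

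### 3.2 C-Mixup for Improving on Label-Blind Mixing

A lower bound requires some nonlinearity.

**Assumption 2.** The link $g$ and the law $\mu$ of $t$ are fixed. The law $\mu$ has a density that is positive on an open interval $S$ and zero elsewhere. The vector $\omega$ is log-concave. For some affine $g_0$, the difference $g-g_0$ vanishes at a point $v_0\in S$, does not change sign on $S$, and is not identically zero on $S$.

If $S$ is bounded, the last condition holds for *every* link that is non-affine on $S$: subtract the chord joining the endpoints and take an interior extremum. For any $S$, it holds for non-affine convex or concave links. In particular it covers the links of [1], whose conditions $c_0<g'<c_1$ and $g''>c_2>0$ can hold only on a bounded interval; we extend such links linearly. We then have the following theorem (proof: Appendix A.2).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\rho_0>0$ and $\Lambda\ge1$. There is $c_*>0$ such that, if $\tau\le c_*$ and $p\le N$, then $\mathrm{MSE}^*(P)\ge c_*$ with probability $1-o(1)$ in each of the following cases.*

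*(a) $P$ is vanilla mixup.*

*(b) $P=P^{\rm F}_\sigma$, simultaneously for all $\sigma$ with $\rho(P^{\rm F}_\sigma)\ge\rho_0$. Here we assume that $\|x-x'\|^2=(u-u')^2+\nu^2\|\omega-\omega'\|^2$, that $\omega$ has independent coordinates, and that $p\ge\log^3N$ and $\nu^2p\ge\log N$.*

*(c) The design is a product design with $p/\log N\to\infty$, and $P$ comes from any label-blind rule whose output is $\Lambda$-balanced with $\rho(P)\ge\rho_0$.*

The geometric conditions in (b) hold, for example, for standard Gaussian $z$, isotropic Gaussian $\xi$ and any unit vector $\theta$. Some condition like $\rho\ge\rho_0$ is needed, because $P^{\rm F}_\sigma$ becomes ERM as $\sigma\to0$.

Applying Theorem 1 with $L\to\infty$ slowly, and then with fixed $L$, gives the general form of Theorem 1 of [1].

**Corollary 1.** *In each case of Theorem 2, there is a constant $\tau_0>0$ with the following property. If $\tau,\sigma\le\tau_0$ and $p=o(N)$, then $\mathrm{MSE}^*(P^{\rm C}_\sigma)\le\frac12\mathrm{MSE}^*(P)$ with probability $1-o(1)$, and*
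$$
\frac{\mathrm{MSE}^*(P^{\rm C}_\sigma)}{\mathrm{MSE}^*(P)}=O_P\big(\tau^2+\sigma^2+\bar p/N\big).
$$

Letting $h\to\infty$ shows that $\mathrm{MSE}^*(P)=O_P(1)$. Proposition 1 therefore shows that the factor $p/N$ cannot be improved.

The intuition is that a label-blind rule cannot tell which direction matters, so some of its segments are long in that direction. Near $v_0$, the errors of these segments all have the same sign and cannot cancel.

### 3.3 C-Mixup for Improving on ERM

Finally, we remove the condition on the mixing rate. We use the other kernel considered in [1], $K(s)=\mathbf 1\{|s|<1\}$. If a window has no mass, the estimator returns the label of the training point with the nearest fitted value.

Let $g\in C^2[0,1]$ satisfy $c_0\le g'\le c_1$ and $c_2\le g''\le c_3$, with $c_0,c_2>0$. Let $z$ be uniform on $[0,1]^p$, and let $\theta=e_k/N$ for a uniformly chosen coordinate $k$. Let $\xi\sim N(0,\sigma_\xi^2I)$ with $\sigma_\xi\le N^{-2}$, and let $\epsilon$ be centered with $\|\epsilon\|_{\psi_2}\le N^{-3}$, all independent. The following theorem compares C-Mixup with label-blind rules in this model (proof: Appendix A.3).

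**Theorem 3.** *Suppose $p\ge\log^3N$ and $p^2\log N=o(N)$. With $\sigma=N^{-3/2}$ and $h=N^{-3}$, C-Mixup has mixing rate $1-o_P(1)$. For every label-blind rule whose output $P$ is $\Lambda$-balanced with probability $1-o(1)$,*
$$
\frac{\mathrm{MSE}(P^{\rm C}_\sigma,h)}{\mathrm{MSE}^*(P)}=O_P\Big(\frac{p^2\log N}{N}\Big).
$$
*This includes ERM, vanilla mixup, and feature-similarity mixup with any sequence of bandwidths.*

For $p\asymp\log^3N$, the gain is $N/\log^7N$. Like the theorem of [1], this is an existence result, and it compares pairing rules within one estimator. Short segments fill the gaps between examples, so C-Mixup follows the link between them. A label-blind rule must either leave the gaps open or cover them with long, biased segments.

## 4 Related Work

**Mixup in Regression.** The model, the estimator and the idea that long segments bias a nonlinear fit come from Yao et al. [1]. Related methods include Local Mixup [3], Anchor Data Augmentation [4], similarity-dependent mixing weights [5] and curvature-based augmentation [6]. Baena et al. [3] analyze a bias–variance trade-off on one-dimensional grids. Chidambaram et al. [7] and Liu et al. [8] show how mixup can create incorrect labels and mislead training. Wu et al. [9] study its effect on ridge estimation in a linear model.

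**Single Index Models and Smoothing.** Recovery of the index direction by least squares goes back to Brillinger [10] and to Li and Duan [11]. Lemma 1 adapts the covering argument of Devroye and Wagner [12]. Lemma 2 uses a leave-one-out comparison, as in El Karoui et al. [13]. Filling design gaps with interpolated pseudo-data, the mechanism behind Theorem 3, was proposed by Hall and Turlach [14].

**Pairing in High Dimension.** Theorem 2(b) rests on concentration of pairwise distances [15]. Limits on pairings built from covariates alone also arise in experimental design [16].

## 5 Conclusion

In this paper, we showed that the advantage of C-Mixup holds for broad classes of designs and links, survives constant noise and tuning of the competitors, and has a sharp order. We also showed that C-Mixup can outperform ERM.

Several questions remain. The noise threshold in Theorem 2 comes from a compactness argument and is not explicit, and we make no claim above it. Our general lower bounds require balance. The comparison with ERM uses a weak-signal, low-noise model, and we do not claim that its dependence on $p$ is optimal.

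## A Detailed Proofs

We prove the three theorems first and the lemmas in Appendix A.4. Constants $c,C>0$ may change between lines and depend only on the fixed quantities in the relevant statement. By translation, we take $g(0)=0$.

Bold letters denote vectors of training values, and $\Omega$ is the matrix with rows $\omega_i^\top$. For $\mathbf a\in\mathbb R^N$, let $\|\mathbf a\|_N$ and $\|\mathbf a\|_\psi$ be the $L^2$ and $\psi_2$ norms of a uniformly chosen entry. Then $\|\mathbf a\|_N\le\|\mathbf a\|_\psi$ and $\|\mathbf a\|_\infty\le\|\mathbf a\|_\psi\sqrt{\log 2N}$. If the entries are i.i.d. with $\psi_2$-norm at most $s$, Chebyshev's inequality gives $\|\mathbf a\|_\psi\le2s$ with probability $1-C/N$. If $P$ is balanced, then $a_I,a_J,\tilde a$ have $\psi_2$-norm at most $C\|\mathbf a\|_\psi$ under $\tilde{\mathbb P}$, and likewise in $L^2$.

We use three standard facts.

* **(F1)** A matrix with $N$ independent isotropic sub-Gaussian rows in $\mathbb R^q$ has its singular values in $\sqrt N\pm C\sqrt{q+\log N}$ with probability $1-2/N$ [17, Theorem 5.39].
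* **(F2)** A vector in $\mathbb R^q$ whose unit marginals have $\psi_2$-norm at most $s$ has length at most $Cs\sqrt{q+\log N}$ with probability $1-N^{-2}$. This follows from a net argument.
* **(F3)** Every unit marginal of an isotropic log-concave vector has a unimodal density bounded by 1 [18, Section 5].

### A.1 Proof of Theorem 1

The first lemma controls the pairing for every set of labels.

**Lemma 1.** *For real $a_1,\dots,a_N$, let $P_{ij}\propto e^{-(a_i-a_j)^2/2\sigma^2}$ be row-stochastic. Then*
$$
\max_j\sum_iP_{ij}e^{(a_i-a_j)^2/4\sigma^2}\le8,\qquad \sum_iP_{ii}\le2+\frac{2(\max_i a_i-\min_i a_i)}\sigma .
$$

The second controls the least squares stage, including its error on the training points.

**Lemma 2.** *Under Assumption 1, let $P$ be an 8-balanced function of the labels, and let $L\ge1$ and $\bar p\le cN$. Write $\hat\ell=\hat a+\hat\beta u+\hat\gamma^\top\omega$, $\mathbf d=\Omega\hat\gamma$ and $r=\min_{a,b}\|\mathbf y-a\mathbf 1-b\mathbf u\|_\psi$. With probability at least $1-2e^{-L^2}-C/N$,*
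$$
\|\hat\gamma\|+\|\mathbf d\|_\psi\le CLr\sqrt{\bar p/N},\qquad \widetilde{\mathrm{Var}}(\tilde u)\ge c .
$$

The third controls Gaussian smoothing without a density assumption.

**Lemma 3.** *Let $V,Y$ be bounded random variables with $\|Y-g(V)\|_{\psi_2}\le s$, and let*
$$
m(v)=\frac{\mathbb E[Ye^{-(V-v)^2/2h^2}]}{\mathbb E[e^{-(V-v)^2/2h^2}]}.
$$
*There is a 1-Lipschitz function $\phi\ge0$ with $|m-g|\le C(1+s/h)\phi$ everywhere and $\mathbb E\phi(V)^2\le9h^2$.*

**Proof of Theorem 1.** The argument has three steps.

**Step 1.** We first show that the augmented data lie near the graph of $g$. Put $e_i=y_i-g(u_i)$. With probability $1-C/N$, we have $\|\mathbf e\|_\psi\le C\tau$ and $\|\mathbf u\|_\psi+\|\mathbf y\|_\psi\le C$.

Lemma 1 gives the claimed bound on $1-\rho$. It also shows that $P^{\rm C}_\sigma$ is 8-balanced and that $\|y_I-y_J\|_{\psi_2}\le C\sigma$. Since
$$
c_0|u_I-u_J|\le|y_I-y_J|+|e_I|+|e_J|,
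$$
both $\tilde u-u_I$ and $\tilde y-g(u_I)$ have $\psi_2$-norm at most $Ch$. Lemma 2 gives $\|\hat\gamma\|+\|\tilde d\|_{\psi_2}\le Ch$.

The normal equations give
$$
\hat\beta=\frac{\widetilde{\mathrm{Cov}}(\tilde u,\tilde y-\tilde d)}{\widetilde{\mathrm{Var}}(\tilde u)}=\frac{\widetilde{\mathrm{Cov}}(u_I,g(u_I))}{\widetilde{\mathrm{Var}}(u_I)}+O(h).
\tag{1}
$$
The last ratio lies in $[c_0,c_1]$. Hence $\hat\beta\in[c_0/2,2c_1]$ if $h_0$ is small.

**Step 2.** We next control the smoother on the training points. Put $v(x)=u+\hat\gamma^\top\omega/\hat\beta$ and $V=v(\tilde x)$. Then $\hat f(x)=m(v(x))$, where $m$ is the function in Lemma 3 for $(V,\tilde y)$ and bandwidth $h/\hat\beta$.

By Step 1, $V-u_I$ and $\tilde y-g(V)$ have $\psi_2$-norm at most $Ch$. Lemma 3 therefore provides a 1-Lipschitz $\phi$ with
$$
|m-g|\le C\phi,\qquad \frac1N\sum_i\phi(u_i)^2\le Ch^2 .
$$

**Step 3.** We finally pass to a test point. Represent $u$ and the $u_i$ as quantiles of uniform variables. Divide $(0,1)$ into $M=\lfloor N/(16\log N)\rfloor$ equal blocks. By Chernoff's bound, with probability $1-1/N$ every block contains at least $N/2M$ training points.

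Match the test point to a uniformly chosen training point in its block. Each training point is then selected with probability at most $2/N$.

Choose $R=C\sqrt{\log N}$ so that all $|u_i|\le R$ and clipping $u$ to $[-R,R]$ costs at most $1/N$ in mean square. The images of the blocks, clipped to $[-R,R]$, have total length at most $2R$. So the mean square matching distance is at most $C(R^2/M+1/N)$. Thus, for every 1-Lipschitz $\phi$,
$$
\mathbb E\phi(u)^2\le\frac4N\sum_i\phi(u_i)^2+\frac{C\log^2N}{N}.
$$
For our $\phi$, the right side is at most $Ch^2$. To finish, combine
$$
|y-\hat f(x)|\le|y-g(u)|+C|v(x)-u|+C\phi(u)
$$
with $\mathbb E(v(x)-u)^2=\|\hat\gamma\|^2/\hat\beta^2\le Ch^2$. ∎

### A.2 Proof of Theorem 2

We first record that an accurate predictor must use nearly the right direction.

**Lemma 4.** *Suppose Assumption 1 holds and $\omega$ is log-concave. Let $\hat f$ be any function of $\beta u+\gamma^\top\omega$, where $\beta^2+\|\gamma\|^2=1$, and let $R(s)=\mathbb E[(\hat f-g(t))^2\mid t=s]$. If $|s-s'|\le\|\gamma\|/2$, then*
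$$
R(s)+R(s')\ge\tfrac14(g(s)-g(s'))^2 .
$$

Under Assumption 2, fix compact intervals $S_1,S_2\subset S\setminus\{v_0\}$ of positive length on opposite sides of $v_0$, such that $g-g_0$ has no zero on $S_1$. The next lemma reduces the theorem to counting pairs that cross $v_0$.

**Lemma 5.** *Under Assumptions 1 and 2, for each $q>0$ and $\Lambda\ge1$ there is $c_*>0$ with the following property. If $\tau\le c_*$ and $p\le N$, then with probability $1-o(1)$, every $\Lambda$-balanced $P$ with*
$$
\tilde{\mathbb P}(t_I\in S_1,\ t_J\in S_2)\ge q
\tag{2}
$$
*satisfies $\mathrm{MSE}^*(P)\ge c_*$.*

**Proof of Theorem 2.** We verify balance and (2), with constants independent of $\tau$.

**Case (a).** The matrix is 1-balanced, and the left side of (2) converges to $\mu(S_1)\mu(S_2)>0$.

**Case (b).** By Bernstein's inequality and $p\ge\log^3N$, with probability $1-o(1)$ all pairs $i\ne j$ satisfy
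$$
\|\omega_i-\omega_j\|^2=2(p-1)\big(1+O(1/\log N)\big).
$$
Put $b=\nu^2(p-1)/\sigma^2$ and $\kappa_{ij}=e^{-(u_i-u_j)^2/2\sigma^2}$. Before normalization, the diagonal weights equal 1 and the others equal $\kappa_{ij}e^{-b(1+O(1/\log N))}$.

If $b>2\log N$, the off-diagonal weights are at most $C/N^2$. Then $P$ is 2-balanced and $\rho\le C/N<\rho_0$.

If $b\le2\log N$, those weights are within constant factors of $e^{-b}\kappa_{ij}$. Hence $P_{ij}\le C\kappa_{ij}/\sum_n\kappa_{in}$ for $i\ne j$, and Lemma 1 shows that $P$ is $C$-balanced. Thus balance holds for all $\sigma$.

Now suppose $\rho\ge\rho_0$. Then $b\le2\log N$, so $\sigma^2\ge1/4$. Also $\rho_0\le CNe^{-b}$. For distinct $i,j$ with $u_i,u_j$ in a fixed bounded set, it follows that
$$
P_{ij}\ge\frac{ce^{-b}}{1+CNe^{-b}}\ge\frac cN .
$$
With probability $1-o(1)$, a constant fraction of the examples have $t_i\in S_1$ and $|\zeta_i|\le C$, and the same is true for $S_2$. This proves (2).

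**Case (c).** Put
$$
F(s,s')=\mathbf 1\{s\in S_1,s'\in S_2\}-\mu(S_1)\mu(S_2),\qquad \Delta_k=\tilde{\mathbb E}[F(z_{Ik},z_{Jk});\,I\ne J].
$$
If $\theta$ is the $k$th basis vector, the left side of (2) equals $\rho\,\mu(S_1)\mu(S_2)+\Delta_k$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all distinct $i,j,i',j'$ satisfy
$$
\Big|\frac1p\sum_kF(z_{ik},z_{jk})F(z_{i'k},z_{j'k})\Big|\le C\sqrt{\frac{\log N}p}.
$$
Two independent draws of $(I,J)$ share an index with probability at most $4\Lambda/N$. Expanding the square therefore gives
$$
\frac1p\sum_k\Delta_k^2\le C\sqrt{\frac{\log N}p}+\frac{4\Lambda}N\to0 .
$$
The relevant coordinate is uniform and independent of $(z_i)_i$ and $P$. So its $\Delta_k$ tends to zero in probability, and (2) follows. ∎

### A.3 Proof of Theorem 3

Replace $y$ by $N(y-g(0))/g'(0)$, and now write $t=z_k$. This does not change ratios of errors. The link becomes
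$$
G(t)=t+\chi(t)/N,\qquad |\chi|+|\chi'|\le C,\quad c\le\chi''\le C\quad\text{on }[0,1].
$$
Extend $\chi$ by constants outside $[0,1]$. Assumption 1 then holds with $\tau\le CN^{-2}$, and $\omega$ is log-concave. The bandwidths of C-Mixup become $\sigma\asymp N^{-1/2}$ and $h\asymp N^{-2}$. Lemma 1 shows that its mixing rate tends to 1.

With probability $1-o(1)$:

* $\max_i(|\zeta_i|+|\epsilon_i|)\le N^{-3/2}$ and $\max_i\|\omega_i\|\le C\sqrt p$;
* every subinterval of $[0,1]$ of length $3\log N/N$ contains between 1 and $C\log N$ of the $t_i$.

We work on this event. Whenever $\max_i|v_i-t_i|\le C\eta$ with $\eta\ge N^{-3/2}$, we have
$$
\tilde y=G(\tilde v)+\Gamma+O(\eta),\qquad \Gamma:=\widetilde{G(t)}-G(\tilde t)\asymp\frac{\lambda(1-\lambda)(t_I-t_J)^2}N .
\tag{3}
$$

**Step 1.** We bound the error of C-Mixup. Fix $L\ge1$ and put $\eta=L\sqrt{p\log N}\,N^{-3/2}=o(1/N)$.

Lemma 2 applies with $r\le C/N$ and gives $\|\hat\gamma\|+\|\mathbf d\|_\infty\le C\eta$. The first equality in (1) gives $\hat\beta=1+O(1/N)$. Thus $v=u+\hat\gamma^\top\omega/\hat\beta$ satisfies $\max_i|v_i-t_i|\le C\eta$. At a test point, $v-t$ is independent of $t$ and has $L^2$-norm at most $C\eta$.

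Suppose the test value $v$ lies in the convex hull of the $v_i$. It then lies between two of them at distance at most $C\log N/N$. This pair has $P_{ij}\ge c/N$, so the window at $v$ has mass at least $N^{-C}$.

Pairs with $|y_I-y_J|>\sigma\log N$ have total mass at most $Ne^{-(\log N)^2/2}$, which is negligible in comparison. All other pairs have $\Gamma\le C\log^2N/N^2\le C\eta$. By (3),
$$
|\hat f(x)-G(t)|\le C(\eta+|v-t|).
$$

For every test point, the bound $|\tilde y-\tilde v|\le C/N$ and the nearest-point convention give $|\hat f(x)-G(t)|\le C(|v-t|+\log N/N)$. If $v$ is outside the hull, then $t$ is within $|v-t|+C\log N/N$ of $\{0,1\}$. This has probability at most $C\log N/N$. Hence, with probability $1-2e^{-L^2}-o(1)$,
$$
\mathrm{MSE}(P^{\rm C}_\sigma,h)\le C\eta^2+\frac{C\log^3N}{N^3}\le\frac{CL^2p\log N}{N^3}.
$$

**Step 2.** We set up the lower bound. It suffices to show, for each sequence $\delta\to0$ with $\delta\ge1/\log N$, that with probability $1-o(1)$ no $h$ satisfies
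$$
\mathrm{MSE}(P,h)\le\frac{\delta^2}{pN^2}.
\tag{4}
$$

Call a pair *long* if $|t_I-t_J|\ge l:=\delta^{1/8}$. By Hoeffding's inequality, with probability $1-o(1)$ every pair $i\ne j$ has $|z_{ik}-z_{jk}|<l$ in at most a fraction $2l+C\sqrt{\log N/p}=o(1)$ of the coordinates. The rule is independent of the relevant coordinate. Markov's inequality therefore gives, with probability $1-o(1)$,
$$
\tilde{\mathbb P}(\text{long})\ge\rho/2 .
\tag{5}
$$

Suppose (4) holds. Then $\hat\ell$ is nonconstant, so we can normalize it as in Lemma 4. Integrating that lemma over $s\in[0,1/2]$, with $s'=s+\|\gamma\|/2$, gives $\|\gamma\|\le C\delta/(N\sqrt p)$.

Rescale the index and $h$ so that $\hat f(x)=m(v)$ with $v=u+\gamma^\top\omega$. Then $\max_i|v_i-t_i|\le C\delta/N$, so (3) holds with $\eta=\delta/N$. At a test point, $v-t$ is independent of $t$ and has $L^2$-norm at most $C\delta/(N\sqrt p)$. So $v$ has density at least $1/2$ on $[1/N,1-1/N]$, and
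$$
\int_{1/N}^{1-1/N}(m-G)^2\le\frac{C\delta^2}{pN^2}.
\tag{6}
$$

If $\rho=0$, then $m$ takes at most $3N+1$ values outside a finite set. The integral is then at least $c/N^2$, a contradiction. So $\rho>0$. Also $h\le2$, since otherwise $m$ is constant on $[0,1]$.

Let $W=\tilde v+hU$, with $U$ independent and uniform on $[-1,1]$. Then $m(W)=\tilde{\mathbb E}[\tilde y\mid W]$, and $W$ has density $f(w)=\tilde{\mathbb P}(|\tilde v-w|<h)/2h$.

**Step 3.** We rule out $h\le\sqrt\delta/N$. Let $O$ be the set of $w\in[1/N,1-1/N]$ with $|m(w)-G(w)|\le\delta/N$ and $\min_i|w-v_i|>h$. By (6), $[0,1]\setminus O$ has measure at most $C\sqrt\delta$.

The event $W\in O$ forces $I\ne J$, so $\tilde{\mathbb E}[\tilde y-G(W);W\in O]\le\rho\delta/N$. By (3),
$$
\tilde{\mathbb E}[\Gamma;W\in O]\le C\rho\sqrt\delta/N .
$$

Now condition on $U$ and on a long pair. The variable $W$ is affine in $\lambda$, with slope at least $l/2$ in absolute value, and lies in $[0,1]$ for $\lambda\in[1/4,3/4]$. So the event $\{\lambda\in[1/4,3/4],\,W\in O\}$ has conditional probability at least $c-C\sqrt\delta/l\ge c/2$. By (3) and (5), the last expectation is at least $c\rho l^2/N$. This is impossible, because $l^2=\delta^{1/4}$.

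**Step 4.** For $h>\sqrt\delta/N$, we show that the mixing rate is small. We first claim that
$$
\tilde{\mathbb P}(\tilde v\in Q)\le C|Q|\log N\quad\text{for every interval }Q\text{ with }|Q|\ge1/N.
\tag{7}
$$
The Beta density is at most $C/\min(\lambda,1-\lambda)$. Given $I,J$, an interval of length $1/N$ centered at $w$ therefore has probability at most $C\sum_{i\in\{I,J\}}(1+N|w-v_i|)^{-1}$. By balance, its total probability is at most $(C/N)\sum_i(1+N|w-v_i|)^{-1}$. Grouping the points into blocks of length $3\log N/N$ bounds this sum by $C\log N$, which proves (7).

It follows that $f\le C\log N/\sqrt\delta\le Cp$. By (6) and Cauchy–Schwarz,
$$
\int_{1/N}^{1-1/N}|m-G|f\le C\delta/N .
\tag{8}
$$

By (6), some $a\in[N^{-2/3},2N^{-2/3}]$ has $|m(a)-G(a)|\le N^{-2/3}$. If the window at $a$ has positive mass, the mean of $\tilde v$ in it is at most $CN^{-2/3}$. Since $\tilde v\ge-1/N$, at least half of that mass lies in an interval of length $CN^{-2/3}$. By (7), the window has mass at most $CN^{-2/3}\log N$.

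Define
$$
\Psi(w)=\frac1{4h}\tilde{\mathbb E}\big(h^2-(\tilde v-w)^2\big)_+ .
$$
Then $\Psi(a)\le ChN^{-2/3}\log N$, and $\Psi'(w)=f(w)\,\tilde{\mathbb E}[\tilde v-W\mid W=w]$ almost everywhere. By (3),
$$
\tilde y-G(W)=\tilde v-W+\Gamma+O\big((\delta+h)/N\big).
$$
Take expectations on $\{a\le W\le b\}$ and use (8). For all $b\in[a,1-1/N]$, this gives
$$
\Psi(b)+\tilde{\mathbb E}[\Gamma;\,a\le W\le b]\le ChN^{-2/3}\log N+C\delta/N .
\tag{9}
$$

By (7), $\tilde v\in[a,1-1/N]$ with probability at least $1/2$. Hence $\int_a^{1-1/N}\Psi\ge ch^2$. Averaging (9) over $b$ gives $h\le CN^{-1/2}$, so the right side of (9) is at most $C\delta/N$.

Now take $b=1-1/N$. For long pairs and $\lambda\in[1/4,3/4]$, we have $W\in[a,b]$. So (3) and (5) give $c\rho l^2\le C\delta$, that is,
$$
\rho\le C\delta^{3/4}.
\tag{10}
$$

**Step 5.** We finally show that such a small mixing rate cannot fill the gaps. Put $s=c'\sqrt\delta/(N\log N)$ for a small constant $c'$. Let $O$ now be the set of $w\in[1/N,1-2/N]$ such that

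* $|m-G|\le s/8$ at both $w$ and $w+s$;
* $[w,w+s]$ contains none of the points $v_i\pm h$.

By (6), the bound on $f$, and $p\ge\log^3N$,
$$
\tilde{\mathbb P}(W\notin O)\le\frac{C\log N}{\sqrt\delta}\Big(\frac{\delta^2}{pN^2s^2}+Ns+h+\frac1N\Big)\le Cc'+o(1)\le\frac12 .
$$

For $w\in O$, we have $m(w+s)-m(w)\ge s/4$. Let $\mathbf 1_w$ indicate the event $|\tilde v-w|<h$. The definition of $m$ gives
$$
2hf(w)\big(m(w+s)-m(w)\big)=\tilde{\mathbb E}\big[(m(w+s)-\tilde y)(\mathbf 1_w-\mathbf 1_{w+s})\big].
$$
On either window, $|m(w+s)-\tilde y|\le C(h+1/N)\le Ch/\sqrt\delta$. The two windows contain the same $v_i$, so only pairs with $I\ne J$ contribute. Also $\int|\mathbf 1_w-\mathbf 1_{w+s}|\,dw\le2s$.

Integrating over $O$ gives $hs/4\le Chs\rho/\sqrt\delta$. Thus $\rho\ge c\sqrt\delta$, contradicting (10). This rules out (4), and Step 1 gives the stated ratio.

ERM and vanilla mixup are 1-balanced. Feature-similarity mixup is $C$-balanced for all bandwidths with probability $1-o(1)$, by Case (b) of Appendix A.2. ∎

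### A.4 Proofs of Lemmas

**Proof of Lemma 1.** Divide the line into cells of length $\sigma$, with $a_j$ as an endpoint. If $a_i$ lies in a cell containing $n$ points, the normalizing sum in row $i$ is at least $ne^{-1/2}$. A cell at distance $k\sigma$ from $a_j$ therefore contributes at most $e^{1/2}e^{-k^2/4}$ to the first sum. The total is at most $2e^{1/2}\sum_{k\ge0}e^{-k^2/4}<8$.

For the second bound, start the cells at $\min_ia_i$. Each occupied cell contributes at most $e^{1/2}<2$. ∎

**Proof of Lemma 2.** Define the symmetric matrix $A$ by $\mathbf a^\top A\mathbf a=N\tilde{\mathbb E}\tilde a^2$. Its entries are nonnegative and its row sums are at most 8. The identity
$$
\mathbb E(\lambda a+(1-\lambda)b)^2=\frac{a^2+b^2+\alpha(a+b)^2}{4\alpha+2}
$$
gives $(4\alpha+2)^{-1}\mathrm{Id}\preceq A\preceq8\,\mathrm{Id}$. Jensen's inequality gives $\|A\mathbf a\|_\psi\le8\|\mathbf a\|_\psi$.

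Let $Z=[\mathbf 1,\mathbf u]$, and let $\Omega_i$ be $\Omega$ with row $i$ set to zero. The second moment matrix of $(1,u,\omega)$ has eigenvalues in $[c,C]$. By (F1) and (F2), with probability $1-C/N$:

* $\|\mathbf u\|_\psi\le C$ and $\max_i\|\omega_i\|^2\le C\bar p$;
* all singular values of $[Z,\Omega]$ are of order $\sqrt N$.

Since $\bar p\le cN$, the second property also holds for every $[Z,\Omega_i]$. It implies $\widetilde{\mathrm{Var}}(\tilde u)\ge c$.

Put
$$
B=A-AZ(Z^\top AZ)^{-1}Z^\top A,\qquad \mathbf b=B\mathbf y .
$$
Then $BZ=0$, and $\mathbf a^\top B\mathbf a=\min_\beta(\mathbf a-Z\beta)^\top A(\mathbf a-Z\beta)$. Hence $M=\Omega^\top B\Omega$ and $M_i=\Omega_i^\top B\Omega_i$ have eigenvalues of order $N$.

The vector $(Z^\top AZ)^{-1}Z^\top A\mathbf a$ has length at most $C\|\mathbf a\|_N$, and the columns of $AZ$ have bounded $\psi$-norm. Therefore $\|B\mathbf a\|_\psi\le C\|\mathbf a\|_\psi$ for all $\mathbf a$. In particular, $\|\mathbf b\|_\psi\le Cr$.

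We have $\hat\gamma=M^{-1}\Omega^\top\mathbf b$. Define $\gamma_i=M_i^{-1}\Omega_i^\top\mathbf b$, using pseudoinverses outside the good event. Since $\mathbf b$ is independent of $\Omega$, (F2) and a union bound give
$$
\|\hat\gamma\|+\max_i\|\gamma_i\|\le Cr\sqrt{\bar p/N}
$$
with probability $1-C/N$.

Let $\mathbf 1_i$ be the $i$th coordinate vector. From $\Omega^\top(B\mathbf d-\mathbf b)=0$ and $\Omega_i\hat\gamma=\mathbf d-d_i\mathbf 1_i$, we obtain
$$
M_i(\hat\gamma-\gamma_i)=\omega_i(\mathbf b-B\mathbf d)_i-d_i\,\Omega_i^\top B\mathbf 1_i .
$$
Multiplying by $\omega_i^\top M_i^{-1}$ yields
$$
|d_i|\le|\omega_i^\top\gamma_i|+\frac{C\bar p}N\big(|b_i|+|(B\mathbf d)_i|\big)+C\sqrt{\bar p/N}\,|d_i| .
\tag{11}
$$

Put $a_i=\omega_i^\top\gamma_i/\|\gamma_i\|$, with $0/0=0$. Since $\gamma_i$ is independent of $\omega_i$, we have $\mathbb Ee^{a_i^2/C_0^2}\le2$. By Markov's inequality, $N^{-1}\sum_ie^{a_i^2/C_0^2}\le e^{L^2}$ with probability $1-2e^{-L^2}$. Jensen's inequality then gives $\|\mathbf a\|_\psi\le\sqrt2\,C_0L$.

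Take $\psi$-norms in (11). Because $\bar p\le cN$, the terms involving $\mathbf d$ can be absorbed on the left, which proves the lemma. ∎

**Proof of Proposition 1.** We keep the preceding notation. Since $g$ is not affine, with probability $1-o(1)$,
$$
\|\mathbf y\|\,\|\mathbf b\|\ge\mathbf y^\top B\mathbf y\ge c\min_\beta\|\mathbf y-Z\beta\|^2\ge cN .
$$
Thus $\|\mathbf b\|^2\ge cN$. The ratio $\|\Omega^\top\mathbf b\|^2/\|\mathbf b\|^2$ is chi-squared with $p-1$ degrees of freedom, so $\|\hat\gamma\|^2\ge cp/N$.

The bounds on $A$ and $[Z,\Omega]$ also give $|\hat\beta|+\|\hat\gamma\|\le C$. Every predictor based on $\hat\ell$ therefore has error at least
$$
\mathbb E\,\mathrm{Var}\big(g(u)\mid\hat\ell(x)\big)\ge\frac{c_0^2\|\hat\gamma\|^2}{\hat\beta^2+\|\hat\gamma\|^2}\ge\frac{cp}N .\qquad∎
$$

**Proof of Lemma 3.** Let $Q_v$ be the law of $(V,Y)$ reweighted by $e^{-(V-v)^2/2h^2}$, so that $m(v)=\mathbb E_{Q_v}Y$. Let $W=V+2hZ$, with $Z$ an independent standard Gaussian. Let $R_w$ be the law of $(V,Y)$ given $W=w$.

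Then $dQ_v/dR_w\propto e^{-\Phi}$, where
$$
\Phi=\frac{(V-v)^2}{2h^2}-\frac{(V-w)^2}{8h^2}.
$$
By Jensen's inequality,
$$
\mathrm{KL}(Q_v\|R_w)+\mathbb E_{Q_v}\Phi=-\log\mathbb E_{R_w}e^{-\Phi}\le\mathbb E_{R_w}\Phi .
$$
We also have
$$
\tfrac14\big[(V-v)^2-(v-w)^2\big]\le h^2\Phi\le(V-w)^2+(v-w)^2 .
$$
Consequently,
$$
h^2\,\mathrm{KL}(Q_v\|R_w)+\tfrac14\mathbb E_{Q_v}(V-v)^2\le\tfrac54(v-w)^2+\mathbb E_{R_w}(V-w)^2 .
$$

Apply the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|R)+\log\mathbb E_Re^F$ to $F=(Y-g(V))^2/s^2$. Together with the Lipschitz bound on $g$, it gives, for all $v,w$,
$$
(m(v)-g(v))^2\le C(1+s^2/h^2)\big[(v-w)^2+H(w)\big],
$$
where $H(w)=\mathbb E_{R_w}(V-w)^2+h^2\log\mathbb E_{R_w}e^F\ge0$.

Set $\phi(v)=\inf_w\sqrt{(v-w)^2+H(w)}$. This is an infimum of 1-Lipschitz functions, so it is 1-Lipschitz. Taking $w=W$ and applying Jensen's inequality gives $\mathbb E\phi(V)^2\le4h^2+4h^2+h^2\log2\le9h^2$. ∎

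**Proof of Lemma 4.** We may assume $\gamma\ne0$. By (F3), shifting $\gamma^\top\omega$ by $a$ changes its law by at most $|a|/\|\gamma\|$ in total variation. The laws of $\beta u+\gamma^\top\omega$ given $t=s$ and given $t=s'$ therefore share mass at least $1/2$. On this common part, use $(\hat f-g(s))^2+(\hat f-g(s'))^2\ge\frac12(g(s)-g(s'))^2$. ∎

**Proof of Lemma 5.** With probability $1-o(1)$,
$$
\|\mathbf t\|_N\le C,\qquad\|\boldsymbol\zeta\|_N+\|\boldsymbol\epsilon\|_N\le C\tau,\qquad\|\Omega\|\le C\sqrt N,
$$
and the empirical distribution function of $\mathbf t$ is uniformly within $N^{-1/4}$ of that of $\mu$. We show that these properties imply the conclusion for small $\tau$ and large $N$.

Suppose not. Then there is a sequence, indexed by $n$, of such samples, of $\Lambda$-balanced matrices satisfying (2), and of bandwidths, along which $\tau\to0$, $N\to\infty$ and $\mathrm{MSE}\to0$.

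**Step 1.** We pass to a limit. The fitted index is eventually nonconstant, so we normalize it as in Lemma 4. Integrating that lemma against $\mu\otimes\mu$ shows that $\gamma\to0$.

After rescaling, $\hat f(x)=m_n(v)$ with $v=u+\gamma^\top\omega$ and bandwidth $h_n$, and $\|\mathbf v-\mathbf t\|_N\to0$. At a test point, $v-t$ is independent of $t$ and tends to zero in $L^2$. Since $\mu$ has a density, the law of $v$ tends to $\mu$ in total variation. Therefore $m_n\to g$ in Lebesgue measure on compact subintervals of $S$.

Pass to a subsequence on which $h_n\to h\in[0,\infty]$ and $(t_I,t_J)$ converges in law to some $(T,T')$. Then $T\sim\mu$, and the law of $T'$ is at most $\Lambda\mu$. The pairs $(\tilde v,\tilde y)$ are bounded in $L^2$ and converge in law to
$$
V=\lambda T+(1-\lambda)T',\qquad Y=\lambda g(T)+(1-\lambda)g(T').
$$
Below, $Z$ is an independent standard Gaussian.

**Step 2.** We rule out $h>0$. If $h=\infty$, then $m_n$ converges pointwise to a constant, which is impossible.

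If $0<h<\infty$, put $W=V+hZ$. Then $m_n$ converges pointwise to the continuous function $m(w)=\mathbb E[Y\mid W=w]$. Hence $m=g$ on the closure of $S$. If $S$ has a finite endpoint $b$, then $Y$ lies strictly on one side of $g(b)$, contradicting $m(b)=g(b)$.

It remains to treat $S=\mathbb R$. Then $g(W)=\mathbb E[Y\mid W]$, and Jensen's inequality gives, for $s>0$,
$$
\mathbb Ee^{sg(W)}\le\mathbb Ee^{sY}\le\Lambda\,\mathbb Ee^{sg(T)} .
$$
Put $D=|T-T'|$. Given $T,T'$, the event $(1-\lambda)D\le1$ has probability at least $c(1+D)^{-\alpha}$. On this event, if $hZ\ge1$, then $g(W)\ge g(T)+c_0(hZ-1)$.

Let $\mathbb E_s$ denote expectation reweighted by $e^{sg(T)}$. We obtain
$$
\Lambda\ge c\;\mathbb E_s(1+D)^{-\alpha}\;\mathbb E\big[e^{sc_0(hZ-1)};\,hZ\ge1\big].
$$
Cauchy–Schwarz and sub-Gaussianity give $\mathbb E_sD\le\log\mathbb E_se^D\le C(1+s^2)$. By Jensen's inequality, the first expectation is therefore at least $cs^{-2\alpha}$ for large $s$. The second grows at least as $e^{cs^2}$, with $c$ depending on $h$. This is a contradiction.

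**Step 3.** We rule out $h=0$. Assume $g_1:=g-g_0\ge0$ on $S$; the other sign is symmetric. Put $W_n=\tilde v+h_nZ$, so that $m_n(W_n)=\tilde{\mathbb E}[\tilde y\mid W_n]$.

Fix $0<r<\frac14\mathrm{dist}(v_0,S_1\cup S_2)$, and let
$$
O=[v_0-r,v_0+r],\qquad O_n=\{w\in O:|m_n(w)-g(w)|\le r\}.
$$
By Step 1, $|O_n|\to2r$. On $O_n$ we have $m_n-g_0\le Cr$, because $g_1$ is Lipschitz and vanishes at $v_0$. Also $\tilde y-g_0(W_n)-\widetilde{g_1(t)}\to0$ in $L^1$. Hence
$$
\limsup_n\tilde{\mathbb E}\big[\widetilde{g_1(t)};\,W_n\in O_n\big]\le Cr\,\mathbb P(V\in O).
\tag{12}
$$

The integrand is nonnegative. Restrict it to the event that $t_I\in S_1$, $t_J\in S_2$, and $|v_I-t_I|,|v_J-t_J|,|h_nZ|\le r$. By (2), this event has probability at least $q-o(1)$.

Given $I,J,Z$ in this event, $W_n$ is affine in $\lambda$ with bounded slope. It sweeps out $O$ while $\lambda$ stays in a compact subinterval of $(0,1)$ that does not depend on $r$. So $W_n\in O_n$ with conditional probability at least $c|O_n|$. When it does, $\widetilde{g_1(t)}\ge\lambda\min_{S_1}g_1\ge c$.

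The left side of (12) is thus at least $cqr$, with $c$ independent of $r$. Letting $r\to0$ gives $\mathbb P(V=v_0)>0$. But $V$ has no atoms: on $\{T\ne T'\}$ the variable $\lambda$ has a density, and on $\{T=T'\}$ we have $V=T$. This contradiction completes the proof. ∎
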